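\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\const}{\mathrm{const}}
\let\Im\relax
\let\Re\relax
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Re}{Re}

\begin{document}
\title{Universal level statistics at the hard-to-soft edge transition of the $\gamma$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
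\maketitle

\begin{abstract}
The $\gamma$-ensembles are log-gases on the half line with two-body interaction $|x-y||x^\theta-y^\theta|^\gamma$. Their density can change from a hard edge to a soft edge as $\gamma$ or the potential varies, and this has been proposed as a toy model of the metal--insulator transition. For all $\theta>1$ and $\gamma>0$ we prove that the smallest levels have a double scaling limit at the transition. The limit is a one-parameter family of point processes, which tends to the ordinary hard edge at one end and opens a gap at the other. It is the same for all potentials that are sums of a polynomial in $x$ and a polynomial in $x^\theta$, and are one-cut and regular away from the origin. Multicritical edges of every order are also covered. The proof uses monotone comparison and needs no determinantal structure.
\end{abstract}

\section{Introduction}

The $\gamma$-ensembles of Yadav, Alam, Muttalib and Wang \cite{YAMW} have the joint probability density function (jpd)
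\begin{equation}\label{jpd}
p(\{x_i\})\propto\prod_{i=1}^N x_i^\alpha e^{-NV(x_i)}\prod_{i<j}(x_j-x_i)(x_j^\theta-x_i^\theta)^\gamma,\qquad 0<x_1<\dots<x_N .
\end{equation}
We take $\theta>1$ and $\gamma>0$, and allow a fixed exponent $\alpha>-1$. The case $\gamma=1$ is the Muttalib--Borodin (MB) ensemble \cite{Mut,Bor}, a toy model of a disordered wire. The parameter $\gamma$ is meant to describe the strength of disorder in three dimensions.

In \cite{YAMW} the level density was computed numerically, and the gap function and spacing distributions were named as the next goal. In \cite{YAMW2} the same authors found that, for $V(x)=x^2-tx$, lowering $\gamma$ can detach the density from the origin. Small levels carry the conductance, so they proposed such models as a framework for the conductance distribution across a metal--insulator transition. This raises the question of the joint law of the smallest levels at the transition.

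Earlier results on this transition use determinantal structure. It was analysed for unitary ensembles by Claeys and Kuijlaars \cite{CK}. For MB ensembles it was found in the density by Claeys and Romano \cite{CR}, and its limit kernel was obtained for integer $\theta$ by Wang and Xu \cite{WX}. The ordinary hard edge of MB ensembles is treated in \cite{Bor,KM,Wang}, and that of $\beta$-ensembles, through tridiagonal models, in \cite{RR,RW}. For general $\gamma$ no kernel and no matrix model of (\ref{jpd}) is known, so there is no solvable case to compare with. Even the existence of a limit has to be proved by other means.

The exponents of the problem come from the function
\begin{equation}\label{Lambda}
\Lambda(s)=\pi\cot\pi s+\gamma\pi\cot(\pi s/\theta).
\end{equation}
Its positive poles $1=p_1<p_2<\cdots$ are the elements of $\mathbb N\cup\theta\mathbb N$. With $p_0=0$, it has one zero $\rho_j=\rho_j(\gamma)$ in each interval $(p_{j-1},p_j)$. We consider potentials
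\begin{equation}\label{pot}
V(x)=\sum_{j=1}^q v_jx^{p_j},\qquad v_q>0,
\end{equation}
with $q$ fixed. Up to a constant, these include all confining polynomials.

In Section \ref{sec:eq} we solve the Euler--Lagrange (EL) equation on an interval $(0,b)$. We call $(V_*,\gamma_*)$ \emph{admissible} if this solution satisfies the usual one-cut regularity conditions away from the origin (Definition \ref{def:adm}). For nearby $(V,\gamma)$ the solution is a signed measure of mass one, whose distribution function has an expansion $\sum_jA_jx^{\rho_j}$ at the origin. The \emph{order} of $(V_*,\gamma_*)$ is the first index $d$ with $A_d(V_*,\gamma_*)\ne0$. Order $1$ is the ordinary hard edge, order $2$ is the transition, and higher orders are multicritical. For $\tau\in\R^d$ put
\[
n_\tau(x)=\tau_1x^{\rho_1}+\dots+\tau_dx^{\rho_d}.
\]
Convergence in law of random sequences refers to finite-dimensional distributions.

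\begin{theorem}\label{thm:main}
Fix $\theta>1$, $\alpha>-1$ and $d\ge1$. For every $\gamma>0$ and $\tau\in\R^d$ with $\tau_d>0$ there is a random sequence $X^{\gamma,\tau}=(0<X_1\le X_2\le\cdots)$ with the following properties.

(a) Let $(V_*,\gamma_*)$ be admissible of order $d$, and let $(V_N,\gamma_N)\to(V_*,\gamma_*)$ within the class (\ref{pot}). With $A_j$ and $\rho_j$ evaluated at $(V_N,\gamma_N)$, put $\ell_N=(NA_d)^{-1/\rho_d}$, and suppose that
\[
NA_j\ell_N^{\rho_j}\to\tau_j\in\R\qquad(1\le j\le d).
\]
Then $(x_j/\ell_N)_{j\ge1}\to X^{\gamma_*,\tau}$ in law. Also $\sum_jf(x_j/\ell_N)\to\sum_jf(X_j)$ in law for every continuous $f$ on $[0,\infty)$ that decays faster than all powers.

(b) For every $\varepsilon>0$, almost surely $n_\tau(X_j)=j+O(j^\varepsilon)$.

(c) The law of $X^{\gamma,\tau}$ is continuous in $(\gamma,\tau)$. For $\lambda>0$, the sequence $X^{\gamma,\tau}/\lambda$ has the law of $X^{\gamma,\tau'}$ with $\tau_j'=\lambda^{\rho_j}\tau_j$. For $d\ge2$, the sequence $X^{\gamma,\tau}$ is stochastically decreasing in $\tau_1$.
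\end{theorem}

By (b), at fixed $\gamma$ different values of $\tau$ give mutually singular laws. The choice $f(x)=\cosh^{-2}\sqrt x$ in (a) gives a limit law for the conductance of \cite{YAMW2}, when levels are measured in units of $\ell_N$. The next theorem describes the two sides of the transition.

\begin{theorem}\label{thm:sides}
Let $d=2$ and $\tau=(\tau_1,1)$.

(a) As $\tau_1\to+\infty$, the sequence $\tau_1^{1/\rho_1}X^{\gamma,\tau}$ converges in law to the ordinary hard-edge process, that is, to the process with $d=1$ and $\tau=1$.

(b) There is a constant $C$ such that $C^{-1}\le|\tau_1|^{-1/(\rho_2-\rho_1)}X_1\le C$ with probability tending to one as $\tau_1\to-\infty$.
\end{theorem}

For the model $V=x^2-tx$ of \cite{YAMW2} we verify all the hypotheses and find the critical line $t=t_c(\gamma)$ exactly (Corollary \ref{cor:quad}). There the smallest levels are of size $N^{-1/\rho_2}$, and the critical window has width $N^{-(1-\rho_1/\rho_2)}$.

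The proof compares ensembles of different sizes with each other. A charge with distribution function $x^{\rho_1}$ is positive and exerts no force. Adding a small multiple of it at a mesoscopic scale outweighs the fluctuations of the distant levels, and so orders the two ensembles stochastically. On the other hand, it hardly changes the law of the smallest levels. These two facts show that the laws form a Cauchy sequence.

Several ingredients come from elsewhere. Wiener--Hopf analysis of this kind of interaction appears in \cite{BGK}, and factorizations with interlacing zeros and poles in \cite{KKP}. We use changes of variables as in \cite{Shch,BFG}, and condition on distant levels as in \cite{BEY}. Comparison with slightly perturbed models is used for random tilings in \cite{AH}. Our proof of rigidity is a probabilistic form of the sliding method \cite{BN}, and the Appendix adapts an argument of \cite{BMP}.

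Section \ref{sec:eq} solves the equilibrium problem, and Section \ref{sec:reg} introduces the class of ensembles in which we work. Sections \ref{sec:rig} and \ref{sec:comp} prove level rigidity and the comparison estimate. The two theorems are proved in Section \ref{sec:lim}. Section \ref{sec:quad} treats the quadratic potential and shows that every order occurs.

\section{The equilibrium problem}\label{sec:eq}

Write $\beta=1+\gamma$, $\kappa=1+\gamma\theta$ and $D=x\,d/dx$. The interaction and its logarithmic derivative are
\[
W(x,y)=\ln|x-y|+\gamma\ln|x^\theta-y^\theta|,\qquad x\partial_xW=k(y/x),\qquad k(u)=\frac1{1-u}+\frac{\gamma\theta}{1-u^\theta}.
\]
On $(0,1)$ the function $k$ increases from $\kappa$ to $+\infty$. On $(1,\infty)$ it increases from $-\infty$ to $0$, and $|k(u)|\ge1/u$. For the distribution function $f$ of a signed measure on $(0,\infty)$ we put
\[
\cW f(x)=\int W(x,y)\,df(y),\qquad \cK f(x)=\pv\int k(y/x)\,df(y).
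\]
For the finite measures used below, $D\cW f=\cK f$ wherever $df$ has a H\"older continuous density. The EL equation for a distribution function $F$ is $\cK F=DV$ on $(0,b)$. Euler's integral gives
\begin{equation}\label{mellin}
\pv\int_0^\infty k(u)u^{s-1}du=\Lambda(s)\quad(0<\Re s<1),\qquad\text{so that}\quad \cK[x^{\rho_1}]=0 .
\end{equation}

Off the real axis $\Im\Lambda\neq0$, and $\Lambda\to\mp i\pi\beta$ uniformly as $\Im s\to\pm\infty$. Hence the $\pm\rho_j$ are the only zeros of $\Lambda$. Hadamard's theorem in the variable $s^2$ gives
\begin{equation}\label{WH}
\Psi(s)\Psi(-s)=\frac{\kappa}{s\Lambda(s)},\qquad \Psi(s)=\prod_{j\ge1}\frac{1+s/p_j}{1+s/\rho_j}.
\end{equation}
The product converges by interlacing. Using $\frac s\pi\int_0^\infty\ln(1+y^2/a^2)\frac{dy}{s^2+y^2}=\ln(1+s/a)$, we obtain for $\Re s>0$
\begin{equation}\label{Psi}
\ln\Psi(s)=-\frac s\pi\int_0^\infty\ln\frac{\pi y\,[\coth\pi y+\gamma\coth(\pi y/\theta)]}{\kappa}\,\frac{dy}{s^2+y^2}.
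\end{equation}
Thus $\Psi$ is analytic in $\gamma$. The real part of (\ref{Psi}) is a Poisson integral, so $|\Psi(s)|\asymp|1+s|^{-1/2}$ for $\Re s\ge0$.

For $V$ as in (\ref{pot}), $b>0$ and $0<a<\rho_1$, define
\begin{equation}\label{F}
F(x)=\frac1{2\pi i}\int_{\Re s=a}\Psi(-s)H(s)\Big(\frac xb\Big)^s\frac{ds}s,\qquad
H(s)=\sum_{j=1}^q\frac{h_j}{p_j-s},\qquad h_j=\frac{p_j^2v_j\Psi(p_j)b^{p_j}}\kappa .
\end{equation}

\begin{proposition}\label{prop:eq}
(a) The density $\sigma=F'$ is locally H\"older continuous on $(0,\infty)$ and vanishes on $[b,\infty)$. We have $\cK F=DV$ on $(0,b]$, and $\int(x/b)^sdF=\Psi(s)H(-s)$ for $s\ge0$.

(b) If $p_d<p<\rho_{d+1}$, then for $x\le b/2$ and $0\le i\le4$,
\begin{equation}\label{exp}
\Big|D^i\Big(F(x)-\sum_{j\le d}A_jx^{\rho_j}\Big)\Big|\le Cx^p,\qquad
A_j=\frac{\kappa H(\rho_j)b^{-\rho_j}}{\rho_j^2\Psi(\rho_j)|\Lambda'(\rho_j)|}.
\end{equation}

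(c) Let $U=V-\cW F+\const$ be normalized to vanish on $(0,b]$. There is a function $Y$, analytic in $|\arg z|<\pi/2\theta$, which equals $-(\pi\beta\sigma)^2$ on $(0,b]$ and $(U')^2$ on $[b,\infty)$.

The constant $C$ is locally uniform in $(V,\gamma,b)$. The functions $F,\sigma,U,U',Y$ depend continuously on these parameters, uniformly on compact sets.
\end{proposition}

\begin{proof}
The function $\Psi(-s)H(s)$ is analytic for $\Re s\le a$ and is $O(|s|^{-3/2})$ there. Hence $\sigma$ is locally $C^{1/4}$, continuously in the parameters, and $|\sigma|\le Cx^{a-1}$. Closing the contour to the left shows that $\sigma=0$ for $x\ge b$. Mellin inversion gives the moments.

The truncations of the integral (\ref{mellin}) to $|\ln u|>\varepsilon$ are bounded on $\Re s=a$, uniformly in $\varepsilon$. By dominated convergence and (\ref{WH}),
\begin{equation}\label{force}
\cK F(x)=\frac1{2\pi i}\int_{\Re s=a}\frac{\kappa H(s)}{s\Psi(s)}\Big(\frac xb\Big)^sds .
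\end{equation}
For $x\le b$ we close the contour to the right and obtain $\sum_jp_jv_jx^{p_j}=DV$. This proves (a).

For (b), deform the contour in (\ref{F}) to the two rays $p+e^{\pm i\pi/4}\R_+$. The poles of $H$ are cancelled by zeros of $\Psi(-s)$, and the poles $\rho_j$ give the terms $A_jx^{\rho_j}$. On the rays $(x/b)^s$ decays exponentially, so we may differentiate under the integral.

For (c), write $W=\beta\ln|x-y|+\gamma\ln\frac{x^\theta-y^\theta}{x-y}$. The second term is analytic in $x$ in the sector. So $U'$ continues from $(b,\infty)$ to the sector cut along $(0,b]$. By (a) and Plemelj's formula it has continuous boundary values $\pm i\pi\beta\sigma$. Its square $Y$ is therefore analytic across the cut. Continuity in the parameters follows from that of $\sigma$.
\end{proof}

\begin{definition}\label{def:adm}
The pair $(V_*,\gamma_*)$ is \emph{admissible} if, for some $b=b_*$, the following hold: the mass $H(0)$ is one; $\sigma>0$ on $(0,b)$; $\sigma(x)\sim c\sqrt{b-x}$ at $b$ with $c>0$; and $U>0$ on $(b,\infty)$.
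\end{definition}

Then $dF$ is the equilibrium measure. The square root at $b$ forces $\Psi(s)H(-s)\asymp s^{-3/2}$ as $s\to+\infty$, so $b\,\partial_bH(0)=\sum_jh_j\ne0$. The equation $H(0)=1$ therefore determines $b$, and hence the $A_j$, as analytic functions of $(V,\gamma)$ near $(V_*,\gamma_*)$. These are the $A_j$ of Theorem \ref{thm:main}. The order $d$ is finite because $H$ is rational, and $A_d>0$ because $\sigma>0$.

Our reference model is the Laguerre ensemble $Q$, with density proportional to
\begin{equation}\label{lag}
\prod_iy_i^{\beta/2-1}e^{-\beta Ny_i/2}\prod_{i<j}(y_j-y_i)^\beta,\qquad0<y_1<\dots<y_N .
\end{equation}
Its analogues of $F$ and $U$ are
\[
F_0(y)=\frac1{2\pi}\int_0^y\sqrt{(4-u)_+/u}\;du,\qquad U_0(y)=\frac\beta2\int_0^y\sqrt{(u-4)_+/u}\;du .
\]

For $(V,\gamma)$ near an admissible pair, $Y$ has a simple zero at $b$ and no other zero nearby. Integrating, we find an analytic function $\zeta$ near $b$, with $\zeta(b)=0<\zeta'(b)$, such that $\pi\beta(1-F)=(-\zeta)^{3/2}$ to the left of $b$ and $U=\zeta^{3/2}$ to the right. Let $\zeta_0$ be the same function for $F_0,U_0$ near $4$. The equations
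\begin{equation}\label{S}
F_0(S)=F\quad(x\le b),\qquad U_0(S)=U\quad(x\ge b)
\end{equation}
then define a function $S$, equal to $\zeta_0^{-1}\circ\zeta$ near $b$ (compare \cite{Shch}). There is $\varepsilon_1>0$ with the following property. For each $\varepsilon>0$, on $[\varepsilon,b_*+\varepsilon_1]$ the function $S$ has bounded derivatives, and $S,S'$ are bounded below by a positive constant, uniformly for $(V,\gamma)$ close enough to $(V_*,\gamma_*)$.

\section{Regular ensembles}\label{sec:reg}

We now work in microscopic units, and replace $NV$ in (\ref{jpd}) by a general function $\cV$. Fix $d\ge1$ and $M\ge2$.

\begin{definition}
The ensemble is \emph{$M$-regular with profile $\tau\in\R^d$} if $1/M\le\gamma\le M$, $|\tau|\le N^{1/4}$, and there are functions $n$ on $(0,\infty)$ and $S>0$ on $[M,\infty)$ such that:
\begin{itemize}
\item[(R1)] $|D^i(n-n_\tau)|\le Mx(x/N)^{1/M}$ for $x\le N^{1/M}$ and $0\le i\le2$;
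\item[(R2)] on $[M,\infty)$ we have $n=NF_0(S)\ge1/M$, $D\ln S\ge1/M$, and $|D^i\ln S|\le M$ for $1\le i\le4$;
\item[(R3)] $\cV=\cW n+NU_0(S)+\const$, where $U_0(S)$ is read as $0$ on $(0,M)$.
\end{itemize}
The derivatives that appear are assumed continuous.
\end{definition}

The function $n$ is the mean-field prediction for the counting function $\cN(x)=\#\{i:x_i\le x\}$. It need not be monotone on $(0,M)$. We put $\xi=\cN-n$, which vanishes at $0$ and at $\infty$. Since $F_0(y)/\sqrt y$ is analytic and positive on $[0,4)$, in the region $n\le N/2$ the bounds on $\ln S$ are equivalent, up to constants, to the same bounds on $\ln n$.

From now on $N$ is large, and constants $c,C$ may depend on $\theta,\alpha,d,M$. We fix a smooth decreasing function $\chi$ equal to $1$ on $(0,1]$ and to $0$ on $[2,\infty)$. For a $C^1$ function $\Phi$ of the levels, put
\[
\|\Phi\|=\sup|\Phi|+\sup\sum_i|x_i\partial_i\Phi| .
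\]

\paragraph{Model ensembles.}
Let $\gamma$ range over a compact subset of $(0,\infty)$. Let $\tau=\lambda\tau^0$, where $\lambda\ge1$ and $\tau^0$ ranges over a compact subset either of $\{\tau_d>0\}$ or of $[0,\infty)^d\setminus\{0\}$. There is a fixed $r_0$ beyond which $n_\tau\ge1$, $D\ln n_\tau\ge c$ and $|D^i\ln n_\tau|\le C$ for $1\le i\le4$.

For $|\tau|\le N^{1/4}$, define $r_1$ by $n_\tau(2r_1)=N/2$, and let $S_1=F_0^{-1}(n_\tau/N)$ on $[r_0,2r_1]$. Define $S$ by
\[
S(r_0)=S_1(r_0),\qquad D\ln S=\chi(x/r_1)\,D\ln S_1+1-\chi(x/r_1).
\]
Put $n=n_\tau$ on $(0,r_0]$ and $n=NF_0(S)$ beyond, and define $\cV$ by (R3). This gives the \emph{model ensemble} $\Prob_N^{\gamma,\tau}$. It has $n=n_\tau$ up to $r_1\ge cN^{3/(4\rho_d)}$, and it is $M$-regular with one $M$ for the whole family. For fixed $N$ its law is continuous in $(\gamma,\tau)$, by dominated convergence.

\medskip
We need three tools.

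\begin{lemma}\label{lem:fkg}
Let $p$ be a function of the form (\ref{jpd}), multiplied by arbitrary nonnegative functions of the individual $x_i$. Let $g_1\ge0$ be decreasing and $g_2\ge0$ increasing on $\{p>0\}$, for the coordinatewise order. If $pg_1$ and $pg_2$ are probability densities, then $\int\Phi pg_1\le\int\Phi pg_2$ for all bounded increasing $\Phi$.
\end{lemma}

\begin{proof}
The Holley--Preston inequality \cite{Pre,KR} gives this conclusion for any probability densities with $f_1(x)f_2(y)\le f_1(x\wedge y)f_2(x\vee y)$. The kernel $(y-x)_+$ is totally positive of order two, so $p(x)p(y)\le p(x\wedge y)p(x\vee y)$. Hence $f_i=pg_i$ satisfy the condition.
\end{proof}

The lemma is unaffected by an increasing change of variable.

\begin{lemma}\label{lem:force}
Let $a>0$, $a\ne1$. If $f\in C^2$ vanishes on $[r,\infty)$ and $|D^if|\le(x/r)^a$ for $0\le i\le2$, then
\[
|\cK f(x)|\le C_a\min\{(x/r)^{\min(a,1)},\,r/x\}.
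\]
\end{lemma}

\begin{proof}
By scaling take $r=1$. We have $\cK f(x)=\pv\int k(u)(Df)(xu)\,du/u$. On $[1/2,2]$ the function $k(u)-\beta/(1-u)$ is bounded, and elsewhere $|k(u)|\le C\min(1,1/u)$. This gives the bound for $x\le2$. For $x\ge2$ use $\int df=0$ and $k(u)=\kappa+O(u)$.
\end{proof}

In the variables $x=e^u$, $y=e^{u'}$ we have
\begin{equation}\label{omega}
W=\tfrac\kappa2(u+u')+\omega(u-u'),\qquad\omega(u)=\ln|2\sinh\tfrac u2|+\gamma\ln|2\sinh\tfrac{\theta u}2| .
\end{equation}
Here $\omega(u)-\beta\ln|u|$ is smooth, and $\omega'',\omega'''=O(e^{-|u|})$ for $|u|\ge1$.

\begin{lemma}\label{lem:loop}
Let $w\in C^3$ vanish on $(0,r]$ and be constant on $[r',\infty)$, with $|D^iw|\le\delta$ for $0\le i\le3$. Put $\Gamma(x,y)=w(x)k(y/x)+w(y)k(x/y)$. In a regular ensemble, if $\|\Phi\|<\infty$, then $\E\sum_iw(x_i)x_i\partial_i\Phi=-\E[\Phi\mathcal A]$, where
\[
\mathcal A=\sum_i\Big[\int\Gamma(x_i,y)\,dn(y)-w(x_i)D\cV(x_i)\Big]+\mathcal R+\const,\qquad
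|\mathcal R|\le C\delta\Big(1+\ln\frac{r'}r\Big)(1+\|\xi\|_\infty^2).
\]
The constant is zero if $w$ vanishes near the support of $dn$.
\end{lemma}

\begin{proof}
Integration by parts gives the identity with
\[
\mathcal A=\sum_i[Dw+(1+\alpha)w-wD\cV](x_i)+\sum_{i<j}\Gamma(x_i,x_j).
\]
There are no boundary terms, since the density vanishes at collisions. By (\ref{omega}), regarding $w$ as a function of $u$,
\[
\Gamma=\tfrac\kappa2\big(w(u)+w(u')\big)+\big(w(u)-w(u')\big)\omega'(u-u').
\]
So $\Gamma(x,x)=\kappa w+\beta Dw$ and $|\partial_u\partial_{u'}\Gamma|\le C\delta e^{-|u-u'|}$. The mixed derivative vanishes when $x,y$ lie on the same side of $[r,r']$.

Put $g=(1-\beta/2)Dw+(1+\alpha-\kappa/2)w$ and substitute $\cN=n+\xi$. This gives the stated form, with $\mathcal R=\frac12\iint\Gamma\,d\xi\,d\xi+\int g\,d\xi$ and constant $\int g\,dn-\frac12\iint\Gamma\,dn\,dn$. Integrating by parts in each variable bounds $\mathcal R$.
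\end{proof}

\section{Level rigidity}\label{sec:rig}

\begin{proposition}\label{prop:rig}
There is $C$ such that, for every $\varepsilon>0$ and $N\ge N_0(\varepsilon)$, every $M$-regular ensemble with profile $\tau$ satisfies
\[
\Prob\big(\|\xi\|_\infty>N^\varepsilon+C|\tau|\big)\le N^{-10}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: change of variable.}
Define $\bar S$ on $(0,\infty)$ by $\bar S=S$ on $[2M,\infty)$ and
\[
D\ln\bar S=2\chi(x/M)+(1-\chi(x/M))D\ln S .
\]
Let $\bar n=NF_0(\bar S)$. Then $\bar n-n$ vanishes beyond $2M$, and $|D^i(\bar n-n)|\le C(1+|\tau|)x^{\rho_1}$ for $i\le2$. By Lemma \ref{lem:force},
\begin{equation}\label{nbar}
|\bar n-n|+|\cK(\bar n-n)|\le C(1+|\tau|).
\end{equation}

We use the variables $y_i=\bar S(x_i)$, and write $T=\bar S^{-1}$. Then $D\ln T\ge c$, and $|D^i\ln T|\le C$ for $1\le i\le3$. In these variables $d\Prob/dQ\propto e^{\mathcal H}$, where
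\begin{gather*}
\mathcal H=\sum_{i<j}L(y_i,y_j)+\sum_i\Big[\tfrac\beta2Ny-\cV(T)+\ln\big(T^\alpha T'y^{1-\beta/2}\big)\Big](y_i),\\
L(y,y')=W(T(y),T(y'))-\beta\ln|y-y'| .
\end{gather*}
Put $y=e^v$ and $y'=e^{v'}$. The singularities of $L$ cancel on the diagonal, and (\ref{omega}) gives $|\partial_vL|\le C$ and $|\partial_v\partial_{v'}L|\le Ce^{-c|v-v'|}$. By (R3),
\[
N\int L(y,y')\,dF_0(y')+\tfrac\beta2Ny-\cV(T(y))=\cW(\bar n-n)(T(y))+\const .
\]
One integration by parts and (\ref{nbar}) now give
\begin{equation}\label{dH}
|y_i\partial_i\mathcal H|\le C\Big(1+|\tau|+\sup_y\big|\#\{j:y_j\le y\}-NF_0(y)\big|\Big).
\end{equation}

Define $q_j$ by $NF_0(q_j)=j$ for $0<j<N$. Put $q_j=0$ for $j\le0$ and $q_j=\infty$ for $j\ge N$. Let
\[
\cU_m=\{y_j\le q_{j+m}\text{ for all }j\},\qquad\cL_m=\{y_j\ge q_{j-m}\text{ for all }j\}.
\]
On $\cU_m\cap\cL_m$ the supremum in (\ref{dH}) is at most $m+1$. Let $l=\lceil N^{\varepsilon/2}\rceil$ and $\mathcal B=\cU_{2l}\cap\cL_{2l}$. By the Appendix, $Q(\cU_l\cap\cL_l)\ge1-N^{-20}$. By (\ref{dH}) we can choose an integer $m_0\le C(l+|\tau|)$ such that
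\begin{equation}\label{m0}
|y_i\partial_i\mathcal H|\le m_0\kappa\inf D\ln T\quad\text{on }\mathcal B .
\end{equation}

\emph{Step 2: sliding from the right.}
We claim that for $m\ge m_0$,
\begin{equation}\label{slide}
\Prob(\cU_{m+l}\mid\cU_{m+2l})\ge Q(\cU_l\mid\mathcal B)\ge1-N^{-20}.
\end{equation}
We may assume $m<N$. Let $p_0$ be the density, in the $y$ variables, of $N-m$ levels with the same $\cV$. Let $p$ be $p_0$ times the indicator of $\{y_j\le q_{j+m+2l}\text{ for all }j\}$.

Under $\Prob(\cdot\mid\cU_{m+2l})$, condition on the last $m$ levels. They repel the others to the left, so the first $N-m$ levels have density $pg_1$ with $g_1$ decreasing.

Next let $z$ have law $Q(\cdot\mid\mathcal B)$, condition on $z_1,\dots,z_m$, and put $y_j=z_{j+m}$. These levels have density $pg_2$. Here $g_2$ vanishes unless $y_j\ge q_{j+m-2l}$ and $y_j>z_m$ for all $j$. On the convex part of $\{p>0\}$ where these lower bounds hold,
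\[
y_j\partial_j\ln g_2=-(z_{j+m}\partial_{j+m}\mathcal H)(z)+D\ln T(y_j)\sum_{i\le m}k\Big(\frac{T(z_i)}{T(y_j)}\Big)\ge0,
\]
by (\ref{m0}) and $k\ge\kappa$ on $(0,1)$. So $g_2$ is increasing on $\{p>0\}$. Apply Lemma \ref{lem:fkg} to the decreasing event $\{y_j\le q_{j+m+l}\text{ for all }j\}$, and average over both conditionings. This proves (\ref{slide}).

\emph{Step 3: sliding from the left.}
Now let $p$ be $p_0\prod_jT(y_j)^{m\kappa}$ times the indicator of $\{y_j\ge q_{j-2l}\text{ for all }j\}$. Under $\Prob(\cdot\mid\cL_{m+2l})$, given the first $m$ levels, the last $N-m$ have density $pg_2$ with $g_2$ increasing. This is because $x^{-\kappa}e^{W(x,x')}$ increases in $x>x'$.

Under $Q(\cdot\mid\mathcal B)$, given the last $m$ levels, the first $N-m$ have density $pg_1$. The function $g_1$ imposes only upper bounds, and where they hold
\[
y_j\partial_j\ln g_1\le-y_j\partial_j\mathcal H-m\kappa D\ln T(y_j)\le0,
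\]
since $k<0$ on $(1,\infty)$. Lemma \ref{lem:fkg} gives (\ref{slide}) with $\cL$ in place of $\cU$.

The events $\cU_m$ and $\cL_m$ are certain for $m\ge N$. Applying the two inequalities for $m=m_0,m_0+l,\dots$ gives $\Prob(\cU_{m_0+l}\cap\cL_{m_0+l})\ge1-2N^{-19}$. On this event $\|\xi\|_\infty\le C(l+|\tau|)$, by (\ref{nbar}).
\end{proof}

\section{Comparison of two ensembles}\label{sec:comp}

\begin{proposition}\label{prop:comp}
For each $M$ there are $c,C>0$ with the following property. Let $\Prob,\Prob'$ be $M$-regular ensembles with sizes in $[N,2N]$, the same $\gamma$, and the same profile $\tau$, where $|\tau|\le N^c$. Then
\[
|\E\Phi-\E'\Phi|\le CN^{-c}\|\Phi\|
\]
for every increasing $C^1$ function $\Phi$ of the first $\lfloor N^c\rfloor$ levels.
\end{proposition}

In this section a prime on $n,\cN,x_j$ or $\mathcal F$ marks the second ensemble. We fix three scales. Let $R=N^{c_1}$, with $c_1$ so small that $R^{M+1}\le N$ and $n(6R)\le N/4$. By (R2) there is $c_2\in(0,\rho_1]$ such that on $[M,6R]$
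\begin{equation}\label{growth}
Dn\ge c_2n,\qquad n\ge x^{c_2}/C,\qquad|D^in|\le Cn\quad(i\le4).
\end{equation}
Put $\Delta=R^{c_2/4}$ and $K=\lfloor n(R)\rfloor$. We take $c$ small enough that $N^c\le\Delta^{1/2}$. By Proposition \ref{prop:rig}, each ensemble below has $\|\xi\|_\infty\le\Delta$ with probability at least $1-N^{-10}$. Since always $\|\xi\|_\infty\le CN$, it also has $\E\|\xi\|_\infty^2\le2\Delta^2$.

\begin{lemma}\label{lem:order}
Let $\Prob$ be $M$-regular and $\Prob'$ be $M'$-regular for a fixed $M'$. Suppose they have the same $\gamma$, sizes in $[N,2N]$, and profiles bounded by $2N^c$. Write $n'-n=h\,(x/R)^{\rho_1}+e$, and suppose that
\[
8\Delta\le h\le n(R)/\ln N,\qquad|D^ie|\le2M(x/R)^{1+1/M}\quad(x\le6R,\ 0\le i\le2).
\]
Then $\E'\Phi\le\E\Phi+4N^{-10}\sup|\Phi|$ for every bounded increasing function $\Phi$ of the first $K$ levels.
\end{lemma}

\begin{proof}
Put $e_1=\chi(x/3R)e$ and $e_2=e-e_1$. Then $e_2=0$ on $(0,3R]$ and $|e_1|\le C$. By Lemma \ref{lem:force}, $|\cK e_1(x)|\le Cx/R$.

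Take any two configurations with $|\cN-n|\le\Delta$ and $|\cN'-n'|\le\Delta$. By (\ref{growth}), $x_{K+1}$ and $x'_{K+1}$ lie in $(R/2,2R]$. On $[R/2,\infty)$ we have
\[
\cN'-\cN-e_2\ge h/2-2\Delta-C\ge\Delta .
\]
In particular $x'_{K+1}\le x_{K+1}$. It follows that the function
\[
G=(\cN'-K)_+-(\cN-K)_+-e_2
\]
vanishes on $(0,x'_{K+1})$, is nonnegative everywhere, and is at least $\Delta$ on $[2R,\infty)$. It is $O(y^{\rho_1})$ as $y\to\infty$.

Condition on the levels with index above $K$. The weight then seen by each of the first $K$ levels has logarithmic derivative
\[
\mathcal F(x)=\alpha+\sum_{j>K}k(x_j/x)-\cK n(x),\qquad x<x_{K+1},
\]
and similarly in the second ensemble. By (\ref{mellin}), $\cK(n'-n)=\cK e_1+\cK e_2$. So for $x<x'_{K+1}$,
\begin{align*}
\mathcal F(x)-\mathcal F'(x)&=-\int k(y/x)\,dG(y)+\cK e_1(x)=\int G(y)\,d_yk(y/x)+\cK e_1(x)\\
&\ge\Delta|k(2R/x)|-Cx/R\ \ge\ (\Delta/2-C)\,x/R\ >\ 0 .
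\end{align*}
The boundary term at infinity vanishes because $\rho_1<1$. Thus the second conditional density is the first one times a decreasing function. Lemma \ref{lem:fkg} orders the conditional expectations of $\Phi$. Averaging over independent samples of the two ensembles finishes the proof.
\end{proof}

Given an $M$-regular ensemble of size in $[N,2N]$ with $|\tau|\le N^c$, define $\Prob_s$ for $0\le s\le1$ by
\[
n_s=n+s\phi,\qquad\cV_s=\cV+s\cW\phi,\qquad\phi(x)=8\Delta\,(x/R)^{\rho_1}\chi(x/3R).
\]
Let $\delta=\Delta R^{-c_2}=\Delta^{-3}$. By (\ref{growth}), $|D^i\phi|\le C\delta n$ on $[M,6R]$ for $i\le4$. So $n_s$ satisfies (\ref{growth}) with other constants. Redefining $S$ on $[M,6R]$ through (R2), we see that $\Prob_s$ is $M'$-regular for a fixed $M'$, with $\tau_1$ replaced by $\tau_1+8s\Delta R^{-\rho_1}$.

\begin{lemma}\label{lem:small}
For every $C^1$ function $\Phi$, we have $|\E_1\Phi-\E_0\Phi|\le C\Delta^{-1}\ln N\,\|\Phi\|$.
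\end{lemma}

\begin{proof}
We have $\frac d{ds}\E_s\Phi=-\mathrm{Cov}_s\big(\Phi,\sum_i\cW\phi(x_i)\big)$. Split $\phi=\phi_1+\phi_2$ with $\phi_1=\chi(x/M)\phi$.

By Lemma \ref{lem:force}, $\int|\cK\phi_1|\,dx/x\le C\Delta R^{-\rho_1}\le C\delta$. So $\sum_i\cW\phi_1(x_i)$ is within $C\delta\|\xi\|_\infty$ of a constant.

For $\phi_2$, apply Lemma \ref{lem:loop} to $\Prob_s$ with $w=-\phi_2/Dn_s$. This function is supported in $[M,6R]$, and $|D^iw|\le C\delta$ for $i\le3$. Since $w\,dn_s=-\phi_2\,dy/y$, and $\cK n_s=D\cV_s$ on the support of $w$,
\[
\int\Gamma(x,y)\,dn_s(y)-w(x)D\cV_s(x)=-\pv\int\phi_2(y)\,\partial_yW(x,y)\,dy=\cW\phi_2(x).
\]
Thus $\sum_i\cW\phi_2(x_i)=\mathcal A-\mathcal R+\const$. Moreover $\E_s\mathcal A=0$ and $|\E_s[\Phi\mathcal A]|\le C\delta\|\Phi\|$. Altogether $|\frac d{ds}\E_s\Phi|\le C\delta\Delta^2\ln N\,\|\Phi\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
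Let $\Prob'_1$ be the above perturbation of $\Prob'$. By (R1) and $R^{M+1}\le N$, the pair $\Prob,\Prob'_1$ satisfies Lemma \ref{lem:order} with $h=8\Delta$. Also $K\ge N^c$. The two lemmas give $\E'\Phi\le\E\Phi+CN^{-c}\|\Phi\|$. Now exchange the two ensembles.
\end{proof}

\section{The limiting level statistics}\label{sec:lim}

\paragraph{Construction.}
Apply Proposition \ref{prop:comp} to the model ensembles and sum over dyadic sizes. For $|\tau|\le N^c$, for increasing $\Phi$ depending on at most the first $N^c$ levels, and for all $N'\ge N$, this gives
\begin{equation}\label{cauchy}
|\E_N^{\gamma,\tau}\Phi-\E_{N'}^{\gamma,\tau}\Phi|\le CN^{-c}\|\Phi\| .
\end{equation}
The norm of $\Phi=-\chi(x_j/r)$ does not depend on $r$. Fix a large $N$ and let $r\to0$ or $r\to\infty$. Then (\ref{cauchy}) shows that the laws of $x_j$ are tight in $(0,\infty)$.

Products of nonnegative increasing functions of the individual levels, with finite norm, determine a joint law. Hence the model ensembles converge in law. We call the limit $X^{\gamma,\tau}$. It satisfies (\ref{cauchy}) with $N'=\infty$.

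\begin{proof}[Proof of Theorem \ref{thm:main}(b), (c)]
By (\ref{cauchy}), $\E\Phi(X^{\gamma,\tau})$ is a locally uniform limit of continuous functions of $(\gamma,\tau)$. So the law is continuous for $\tau_d>0$, and also for $\tau\in[0,\infty)^d\setminus\{0\}$.

A dilated model ensemble is regular with the dilated profile, so Proposition \ref{prop:comp} gives the scaling property.

Let $d\ge2$ and $\tau_d>0$, and increase $\tau_1$ by $a>0$. The two model ensembles of size $N$ satisfy Lemma \ref{lem:order}, with $h=aR^{\rho_1}$ and with $e=0$ on $(0,6R]$. Letting $N\to\infty$ proves monotonicity.

For (b), let $0<\varepsilon<1$. Take $j$ large and $N=j^A$, where $A$ is a large fixed integer. Let $\Phi$ be an increasing function of $x_j$ that rises from $0$ to $1$ as $n_\tau(x_j)$ goes from $j+j^\varepsilon$ to $j+2j^\varepsilon$. We can arrange $\|\Phi\|\le Cj$. Proposition \ref{prop:rig} with exponent $\varepsilon/2A$, together with (\ref{cauchy}), gives
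\[
\Prob\big(n_\tau(X_j)>j+2j^\varepsilon\big)\le N^{-10}+CjN^{-c}\le Cj^{-2}.
\]
The lower deviation is treated in the same way, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $F,U,S,b$ belong to $(V_N,\gamma_N)$, as in (\ref{S}). We first modify the potential to the right of the support.

By admissibility and $v_q>0$, there is $c>0$ such that $D\ln S\ge c$ on $[b,b_*+\varepsilon_1]$ and $S(x)\ge4(x/b)^c$ for all $x\ge b$. Take $b_*<B<B'$ with $B'$ close to $b_*$. Let $\tilde\chi$ be a smooth decreasing cutoff, equal to $1$ up to $B$ and to $0$ beyond $B'$. Define $\tilde S=S$ up to $B$, and beyond $B$ put
\[
D\ln\tilde S=\tilde\chi\,D\ln S+(1-\tilde\chi)\,c/2 .
\]
If $B'$ is close enough to $b_*$, then $\tilde S\le S$. So $\tilde V=V_N-U+U_0(\tilde S)$ is at most $V_N$, with equality on $(0,B]$. Let $\tilde\Prob$ be the ensemble with potential $\tilde V$.

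In the variable $x/\ell_N$, the ensemble $\tilde\Prob$ is $M$-regular for a fixed $M$, with $n(x)=NF(\ell_Nx)$ and profile $\tau^N_j=NA_j\ell_N^{\rho_j}$. Indeed, (\ref{exp}) gives
\[
|D^i(n-n_{\tau^N})|\le Cx^{\rho_d}(\ell_Nx)^{p-\rho_d},\qquad p>\max(1,\rho_d).
\]
This implies (R1). It also implies (R2) on $M\le x\le\varepsilon/\ell_N$ for small $\varepsilon$, since there $x^{\rho_d}$ dominates $n$ and its first four derivatives. For $x\ge\varepsilon/\ell_N$, (R2) follows from the remarks after (\ref{S}) and the definition of $\tilde S$. Finally, (R3) holds by construction.

Proposition \ref{prop:comp}, the bound (\ref{cauchy}) and continuity in $(\gamma,\tau)$ now show that $(x_j/\ell_N)\to X^{\gamma_*,\tau}$ under $\tilde\Prob$.

To return to $V_N$, apply Lemma \ref{lem:loop} with $\Phi=1$. Take $w$ increasing, equal to $0$ up to $(b_*+B)/2$ and to $1$ beyond $B$, in the original units. By Proposition \ref{prop:rig},
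\[
N\,\tilde\E\sum_iw(x_i)\,D[U_0(\tilde S)](x_i)=\tilde\E\,\mathcal R\le CN^{1/2}.
\]
Since $D[U_0(\tilde S)]$ is bounded below by a positive constant on $[B,\infty)$, we get $\tilde\Prob(x_N>B)\to0$. Up to normalization, the jpd for $V_N$ is that for $\tilde V$ times a function with values in $[0,1]$ which equals $1$ on $\{x_N\le B\}$. So the total variation distance between the two ensembles tends to zero.

For the last assertion it suffices to show that
\[
\tilde\Prob(x_j/\ell_N\le j^{c'})\le Cj^{-2}
\]
for some $c'>0$, uniformly in $N\ge j$. If $N\le j^A$, this follows from Proposition \ref{prop:rig} and the bound $|n(x)|\le C(1+x)^C$. If $N>j^A$, use Proposition \ref{prop:comp} and (\ref{cauchy}), with $\Phi=-\chi(x_j/j^{c'})$ in microscopic units, to compare with the model of size $j^A$. The first case applies to that model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sides}]
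(a) By scaling, $\tau_1^{1/\rho_1}X^{\gamma,(\tau_1,1)}$ has the law of $X^{\gamma,\tau'}$ with $\tau'=(1,\tau_1^{-\rho_2/\rho_1})$. The claim follows from continuity at $(1,0)$.

(b) By scaling, we must show that $X_1^{\gamma,(-\lambda,\lambda)}$ stays in a fixed compact subset of $(0,\infty)$ with probability tending to one as $\lambda\to\infty$. Take $N=\lceil\lambda^A\rceil$, with $A$ so large that $\lambda^2\le N^c$. By (\ref{cauchy}) it suffices to prove the same for $x_1$ in the model of size $N$.

By Proposition \ref{prop:rig}, $\|\xi\|_\infty\le C_0\lambda$ with probability tending to one. Fix $r$ with $r^{\rho_1}\ge C_0+1$ and $r^{\rho_2}-r^{\rho_1}>C_0$. On that event $x_1\le r$, which is the upper bound. Moreover the function
\[
G=\cN-n-\lambda x^{\rho_1}
\]
is at most $-\lambda$ on $[r,\infty)$. On $(0,r]$ it equals $\cN-\lambda x^{\rho_2}$.

Fix a small $a>0$. By Theorem \ref{thm:main}(c), $X^{\gamma,(-\lambda,\lambda)}$ stochastically dominates $\lambda^{-1/\rho_2}X^{\gamma,(0,1)}$, and by (b) of that theorem $X_j^{\gamma,(0,1)}\sim j^{1/\rho_2}$. We transfer this to the model by (\ref{cauchy}), at finitely many points of $(0,r]$. Since $\cN$ is increasing, it follows that with probability tending to one
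\begin{equation}\label{good}
G(y)\le\lambda a^{\rho_2}-\lambda\mathbf 1_{y\ge r}\qquad\text{for all }y .
\end{equation}
This inequality remains true if one level is removed from $\cN$.

Now label the levels at random. Condition on all but one of them, let $G$ refer to these $N-1$ levels, and suppose that (\ref{good}) holds. On $(0,r]$ the remaining level has density proportional to $x^\alpha e^{\Xi(x)}$, where by (R3) and (\ref{mellin})
\[
\Xi(x)=\int[W(x,y)-W(0,y)]\,dG(y).
\]
Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ comes from $y\le4a$. Let $\langle\cdot\rangle$ denote the average over $x\in[a,2a]$. The constants $C$ below do not depend on $a$.

There are at most $C\lambda a^{\rho_2}$ levels in $(0,4a]$. For $x,y\le4a$, scaling gives $W(x,y)-\langle W(\cdot,y)\rangle\le C$. Scaling also shows that the measure $-\lambda\,d(y^{\rho_2})$ on $(0,4a]$ contributes $O(\lambda a^{\rho_2})$. Hence $\Xi_1(x)-\langle\Xi_1\rangle\le C\lambda a^{\rho_2}$ for $x\le a/2$.

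For $x\le2a$, (\ref{good}) and $G(4a)\ge-\lambda(4a)^{\rho_2}$ give
\[
D\Xi_2(x)=\int_{4a}^\infty[G(4a)-G(y)]\,d_yk(y/x)\ge\lambda|k(r/x)|-C\lambda a^{\rho_2}|k(4a/x)|\ge\lambda x\big(r^{-1}-Ca^{\rho_2-1}\big).
\]
Since $\rho_2>1$, for small $a$ we conclude that $\Xi(x)-\langle\Xi\rangle\le-\lambda a/8r$ for $x\le a/2$. By Jensen's inequality, the conditional probability that the remaining level lies in $(0,a/2]$ is at most $Ce^{-\lambda a/8r}$. Summing over the $N$ labels gives $\Prob(x_1\le a/2)\to0$.
\end{proof}

\section{Results for the quadratic potential}\label{sec:quad}

We first show that every order occurs.

\begin{proposition}\label{prop:ex}
Let $d\ge1$, $b>0$, and let $p$ be one of the poles $p_j$ with $j\ge d$. The potential determined through (\ref{F}) by
\[
H(s)=\frac1{1-s/p}\prod_{j<d}\frac{1-s/\rho_j}{1-s/p_j}
\]
is admissible of order $d$.
\end{proposition}

\begin{proof}
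The leading coefficient of the potential is positive, $H(0)=1$, and the zeros of $H$ are $\rho_1,\dots,\rho_{d-1}$. By Proposition \ref{prop:eq},
\[
\int(x/b)^sdF=\frac1{1+s/p}\prod_{j\ge d}\frac{1+s/p_j}{1+s/\rho_j}.
\]
Since $\rho_j<p_j$, each factor is the Laplace transform of a probability law on $[0,\infty)$. So $dF$ is the law of $be^{-E-Z}$, where $E$ is exponential and $Z\ge0$ is independent of $E$. The transform is of exact order $s^{-3/2}$ at infinity. Hence $0$ is in the support of $Z$, so that $\sigma>0$ on $(0,b)$. For the same reason the zero of $Y$ at $b$ is simple.

Now move the contour in (\ref{force}) to the right of $p$. This shows that $DU(be^u)$ has Laplace transform $-\kappa H(s)/(s\Psi(s))$ in $u>0$. For $s>p$, the function $-H$ is a positive multiple of a product of the completely monotone functions $1/(s-p)$ and $(s-\rho_j)/(s-p_j)$. Likewise $1/(s\Psi(s))$ is a limit of positive multiples of
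\[
\frac1{s+p_J}\prod_{j\le J}\frac{s+\rho_j}{s+p_{j-1}},
\]
which are completely monotone. Hence $U'\ge0$. Since $U'\ne0$ just beyond $b$, we have $U>0$ on $(b,\infty)$.
\end{proof}

The case $d=p=1$ is the linear potential of \cite{YAMW}. The hard-edge exponent estimated numerically there is therefore $\rho_1-1$. The case $d=p=2$ is the critical point of \cite{YAMW2}.

\begin{corollary}\label{cor:quad}
Let $\theta>1$ and $\gamma>0$. The potential $V=x^2-tx$ is admissible of order $2$ at
\begin{equation}\label{tc}
t=t_c(\gamma)=\frac{2(1-\rho_1)}{\Psi(1)}\sqrt{\frac{2(1+\gamma\theta)\Psi(2)}{\rho_1(2-\rho_1)}},
\end{equation}
with $\Psi$ given by (\ref{Psi}). At this point $A_2>0$ and $a:=-A_2^{-\rho_1/\rho_2}\partial_tA_1>0$. Suppose that $\gamma_N\to\gamma$ and
\[
N^{1-\rho_1/\rho_2}\big(t_c(\gamma_N)-t_N\big)\to s\in\R,
\]
where the exponents in powers of $N$ are evaluated at $\gamma_N$. Then, in the ensemble with parameters $(t_N,\gamma_N)$,
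\[
\big((A_2N)^{1/\rho_2}x_j\big)_{j\ge1}\to X^{\gamma,(as,1)}\quad\text{in law}.
\]
\end{corollary}

\begin{proof}
Here $H(s)=h/(1-s)+\hat h/(2-s)$, with $h=-t\Psi(1)b/\kappa$ and $\hat h=4\Psi(2)b^2/\kappa$. Proposition \ref{prop:ex} with $d=p=2$ corresponds to
\[
h=-2(1-\rho_1)/\rho_1,\qquad\hat h=2(2-\rho_1)/\rho_1 .
\]
Eliminating $b$ gives (\ref{tc}).

For general $t$, the mass condition $h+\hat h/2=1$ implies $\partial_tb>0$, and
\[
H(\rho_1)=\frac1{1-\rho_1}-\frac{\rho_1\hat h}{2(1-\rho_1)(2-\rho_1)}.
\]
So $\partial_tA_1<0$ at $t_c$. Since $A_1$ is analytic and vanishes on the critical line, $NA_1\ell_N^{\rho_1}\to as$. Theorem \ref{thm:main} applies.
\end{proof}

In particular the window can be crossed by varying $\gamma$ alone, wherever $t_c'(\gamma)\ne0$. As $\gamma\to0$ we have $t_c\to2$. For $\gamma=1$, the function $\Psi(s)$ is an exponential times $\Gamma(1+s+s/\theta)/[\Gamma(1+s)\Gamma(1+s/\theta)]$, and (\ref{tc}) reduces to $t_c(1)=\sqrt{8/\theta}$. So for the values $\theta=1.2$, $t=2.35$ used in \cite{YAMW2} there is a critical $\gamma$ in $(0,1)$. It was located there numerically between $0.5$ and $0.6$.

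For $\theta=2$ the exponents are
\[
\rho_1=\frac1\pi\arccos\Big(-\frac\gamma{1+\gamma}\Big),\qquad\rho_2=2-\rho_1 .
\]
These are the dense and dilute exponents of the $O(n)$ matrix model \cite{KS}, with $n=-2\gamma/(1+\gamma)$. For $\gamma=1$, on the other hand, $\rho_2=2\rho_1$ for every $\theta>1$. Thus, by Theorem \ref{thm:main}(b), for $\theta=2$, $\gamma\ne1$ and $\tau_1\neq0$, the transition process differs from all the MB transition processes of Theorem \ref{thm:main}, even after a power change of variable.

\section{Summary and conclusion}

We have shown that the smallest levels of the $\gamma$-ensembles have a scaling limit at the hard-to-soft edge transition, and at all multicritical hard edges, for admissible potentials of the form (\ref{pot}). The limit depends on the potential only through finitely many coefficients of the mean-field counting function. The same holds for the gap probabilities, for the level spacings at the edge, and for the conductance in microscopic units.

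The construction gives no closed formula for the limit laws. On the soft side we have found the order of the gap. We expect Tracy--Widom fluctuations with $\beta=1+\gamma$ there, but have not proved this. Multi-cut potentials, and the interaction $|\sinh^2\sqrt x-\sinh^2\sqrt y|^\gamma$ of realistic conductors, are also not treated.

\section*{Appendix}

We prove that for every $\varepsilon>0$ and $N\ge N_0(\varepsilon)$, uniformly in $\beta\ge1$, the Laguerre ensemble (\ref{lag}) satisfies
\begin{equation}\label{ref}
Q\big(|NF_0(y_j)-j|<N^\varepsilon\text{ for all }j\big)\ge1-N^{-20}.
\end{equation}
The method is that of \cite{BMP}. We give the argument because uniformity in $\beta$ is needed.

Let $z=E+i\eta$ with $|E|\le2$ and $\eta>0$. Let $s=N^{-1}\sum_jz/(y_j-z^2)$ be the Stieltjes transform of the empirical measure of the $2N$ points $\pm\sqrt{y_j}$. Put
\[
P=s^2+zs+1=(s-m)(s-\tilde m),
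\]
where $m$ is the Stieltjes transform of the semicircle law and $\tilde m=-z-m$. Let $G=P^{q-1}\bar P^q$ for an integer $q\ge1$. Integration by parts against the vector field $y/(y-z^2)$ gives
\[
\E[PG]=\frac{1-2/\beta}{N^2}\,\E\Big[G\sum_j\frac{y_j}{(y_j-z^2)^2}\Big]+\frac2{\beta N^2}\,\E\sum_j\frac{y_j\,\partial_jG}{y_j-z^2}.
\]
By partial fractions, $N^{-1}\sum_jy_j|y_j-z^2|^{-2}\le\Im s/\eta$ and $|z|/|y_j-z^2|\le1/\eta$.

Put $a=|s-m|$, $\tilde a=|s-\tilde m|$ and $e=|m-\tilde m|=|z^2-4|^{1/2}$. Since $\Re(z^2-4)\le0$, we have $-\Im\tilde m\ge e/3$, and so $\tilde a\ge\Im s+e/3$. It follows that $(a+e)/7\le\tilde a\le a+e$ and $|2s+z|\le5\tilde a$. Therefore
\[
\E|P|^{2q}\le\E\Big[\frac{\tilde a}{N\eta}|P|^{2q-1}\Big]+20q\,\E\Big[\frac{\tilde a^2}{(N\eta)^2}|P|^{2q-2}\Big].
\]
Since $|P|=a\tilde a$, Young's inequality gives
\[
\E\big[a^{2q}(a+e)^{2q}\big]\le C_q(N\eta)^{-2q}\,\E(a+e)^{2q}.
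\]
Increasing functions of $a$ are positively correlated. Hence $\|a\|_{2q}\le C_q/(N\eta)$ for all $\eta>0$.

We also have $a\le\eta^{-2}(2+N^{-1}\sum_j\sqrt{y_j})$. By homogeneity, $\beta N\sum_jy_j$ is chi-square with $\beta N^2$ degrees of freedom, so $\|a\|_{2q}\le C_q/\eta^2$. We use this bound for $\eta\ge N$.

Let $\nu$ be the difference between the empirical measure and the semicircle law. Then
\[
\Theta(E):=\int\arctan\big(N^2(u-E)\big)\,d\nu(u)=\int_{N^{-2}}^\infty\Re(s-m)(E+i\eta)\,d\eta
\]
satisfies $\|\Theta(E)\|_{2q}\le C_q\ln N/N$. The function $\frac12-\frac1\pi\arctan(N^2(u-E))$ lies between $\mathbf 1_{u\le E-1/N}-1/N$ and $\mathbf 1_{u\le E+1/N}+1/N$. By monotonicity of distribution functions,
\[
\sup_u|\nu(-\infty,u]|\le\frac CN+\max|\Theta(E)|,
\]
where the maximum is over a grid of mesh $1/N$ in $[-2,2]$. Markov's inequality with $q$ large, and a union bound, give (\ref{ref}).

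\end{document}
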